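# Matching upper and lower error bounds for nonlinear semidefinite optimization under second order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distance from a primal-dual pair $(x,Z)$ to the solution set $\{x^*\}\times\Lambda(x^*)$ of a nonlinear semidefinite optimization problem with $C^2$ data. The only assumption at the KKT point $x^*$ is the second order sufficient condition, in the form where the multiplier may depend on the direction. We add three terms to the KKT residual, all computed from $Z$ and the first order data at $x$. The resulting quantity is bounded above and below by constant multiples of the distance, for $x$ near $x^*$ and $Z$ in any bounded set. Strict complementarity, constraint qualifications and centrality are not needed. Under the MFCQ condition the bounds hold for every $Z$. Examples show that the KKT residual alone cannot give such bounds. The main tool is a procedure that recovers the minimal face of a homogeneous semidefinite system from slightly perturbed data. Given a rough bound on the perturbation, its error is linear in the perturbation, whatever the singularity degree.

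**Keywords** Nonlinear semidefinite optimization · Error bound · Facial reduction · Singular values

## 1 Introduction

This paper is concerned with error bounds for the problem

$$\begin{array}{lll}\text{minimize}& f(x),& x\in\mathbf R^n,\\ \text{subject to}& X(x)\succeq0,\end{array}\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $X:\mathbf R^n\to\mathbf S^p$ are of class $C^2$, and $\mathbf S^p$ is the space of real symmetric matrices of order $p$. The Lagrangian is $L(x,Z)=f(x)-\langle X(x),Z\rangle$. Given a KKT point $x^*$ with multiplier set $\Lambda=\Lambda(x^*)$, we wish to estimate

$$D(x,Z)=\|x-x^*\|+\operatorname{dist}(Z,\Lambda)$$

from information available at $(x,Z)$. The usual candidate is a KKT residual such as

$$e(x,Z)=\|\nabla_xL(x,Z)\|+\|X(x)Z\|+\|X(x)_-\|+\|Z_-\|,$$

where $M_-$ is the negative part of a symmetric matrix $M$.

In nonlinear programming, Hager and Gowda [8] and Wright [21] obtained local bounds for $D$ without uniqueness of the multiplier. Yamashita [22] treated problem (1) with analytic $X$, under the second order sufficient condition, the Mangasarian–Fromovitz constraint qualification (MFCQ) and strict complementarity. His Theorem 6 gives

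$$\gamma^{-1}(\|\nabla_xL(x,Z)\|+\mu)\le D(x,Z)\le\gamma\big(\|\nabla_xL(x,Z)\|+\|Z_-\|+\mu^{1/2}+M_c\mu^\tau\big).\tag{2}$$

It applies to pairs near the solution set that satisfy $\|X(x)Z-\mu I\|\le M_c\mu^{1+\tau}$ and two interiority conditions, one of which involves $x^*$. The exponent $1/2$ is raised to $1$ when all multipliers are strictly complementary.

Later work has concentrated on bounds that are linear in a KKT residual near a given multiplier; see Zhang and Zhang [23], Liu and Pan [13], Mordukhovich and Sarabi [14], and Wang and Ding [20]. Such a bound requires the multiplier to be noncritical [14]. It also requires a linear error bound for the system defining $\Lambda$, and without this even the primal estimate can fail [9]. Recently Zheng and Ding [24] proved that, at a local minimizer, the linear bound is equivalent to quadratic growth, provided that the equality and complementarity conditions satisfy a joint error bound. Okuno [15] showed that the primal error on the central path is of order $\mu$ under MFCQ, strict complementarity and second order sufficiency at every multiplier.

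The primal distance alone can also be approached through subdifferential subregularity and proximal steps [3, 5, 6]. For the dual distance without strict complementarity, the general result is Sturm's Hölder bound [19]. Its exponent is $2^{-d}$, where $d$ is the singularity degree.

We close the gap between the two sides of (2), and keep only the second order sufficient condition among its assumptions. Theorem 5 gives a quantity $\eta$ such that

$$\gamma^{-1}\eta(x,Z)\le D(x,Z)\le\gamma\,\eta(x,Z)\tag{3}$$

for all $x$ near $x^*$ and all $Z$ in a given bounded set. Under MFCQ there is no restriction on $Z$. The quantity $\eta$ is computed from $Z$, $\nabla f(x)$, $X(x)$ and the first derivatives of $X$ at $x$, and it contains no problem-dependent parameter. Its evaluation uses matrix decompositions and the exact solutions of two auxiliary minimization problems, both smooth and strongly convex when $(x,Z)$ is near the solution set.

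It is necessary to go beyond $e$. Example 1 shows that no function of the residuals in $e$ satisfies (3), even under the three regularity conditions of [22]. Under strict complementarity we also obtain (2) for bounded $Z$ without analyticity, MFCQ, the interiority condition involving $x^*$, or the term $\mu^\tau$ (Corollary 1).

The main difficulty is on the dual side. A linear bound is available once the smallest face of the semidefinite cone containing $\Lambda$ is known, which is the purpose of facial reduction [2]. That face is determined by the data at the unknown point $x^*$, and it does not depend continuously on the data. We show in Theorem 4 that it can nevertheless be computed with error $O(\|x-x^*\|)$. To do so we embed its range in a chain of subspaces that is determined, to first order, by rank conditions.

Several ideas are borrowed.

- Identifying discrete structure from a rough error bound is due to Facchinei, Fischer and Kanzow [7]. Izmailov and Solodov [10] used singular values for this purpose in degenerate nonlinear programs.
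- The principle that a problem becomes well conditioned when its degeneracy is preserved goes back to Kahan [11].
- Eigenvalue decay along log-determinant paths was related to facial reduction by Sremac, Woerdeman and Wolkowicz [18]. Scaled limits of degenerate central paths appear in [4].
- Kempf's destabilizing flags [12] suggested Lemma 4, although we use no result from that theory.

To our knowledge, Lemma 4 and Theorems 3–5 are new.

We now fix the notation. Inner products and norms are Euclidean or Frobenius, also for linear maps. The adjoint of $M$ is $M^*$ and its Moore–Penrose inverse is $M^\dagger$. The singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are continued by zeros, and for $\theta>0$ we put

$$\nu_\theta(M)=\max\{\sigma_l(M)\mid\sigma_l(M)\le\theta\}.$$

Let $\mathcal A(x)h=\sum_ih_i\,\partial X(x)/\partial x_i$, so that $\nabla_xL(x,Z)=\nabla f(x)-\mathcal A^*(x)Z$. Throughout, $x^*$ is a KKT point, which means that

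$$\Lambda=\{Z\in\mathbf S^p\mid e(x^*,Z)=0\}$$

is nonempty. We write $X_*=X(x^*)$, and $P_0$ for the orthogonal projector onto $\ker X_*$. MFCQ means that $X_*+\mathcal A(x^*)h\succ0$ for some $h$. The critical cone is

$$C(x^*)=\{h\mid P_0(\mathcal A(x^*)h)P_0\succeq0,\ \nabla f(x^*)^Th=0\}.$$

For $Y\in\Lambda$ put

$$q_Y(h)=h^T\nabla_x^2L(x^*,Y)h+2\operatorname{tr}(YBX_*^\dagger B),\qquad B=\mathcal A(x^*)h.$$

The *second order sufficient condition* is the one used in [22]:

$$\sup_{Y\in\Lambda}q_Y(h)>0\quad\text{for all }h\in C(x^*)\setminus\{0\}.\tag{4}$$

Fix $Z^\circ\in\Lambda$ of maximal rank, and let $P_*$ be the orthogonal projector onto its range. Since $\Lambda$ is convex, $(I-P_*)Y=0$ for all $Y\in\Lambda$. Strict complementarity means $P_*=P_0$.

For $P\in\mathbf S^p$, define a linear map $\mathcal K(x,P):\mathbf S^p\times\mathbf R\to\mathbf R^n\times\mathbf R^{p\times p}\times\mathbf R^{p\times p}$ by

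$$\mathcal K(x,P)(Y,\omega)=\big(\omega\nabla f(x)-\mathcal A^*(x)Y,\ X(x)Y,\ (I-P)Y\big).$$

With $r_X=\operatorname{rank}X_*$ and $r_K=\operatorname{rank}\mathcal K(x^*,P_*)$, set

$$\psi(x,P)=\sigma_{r_X+1}(X(x))+\sigma_{r_K+1}(\mathcal K(x,P)).$$

Sections 2–4 treat $P$, $r_X$ and $r_K$ as given. Sections 5 and 6 show how to compute them.

We use three classical facts.

- *Curve selection* [1]. If $z$ lies in the closure of a semialgebraic set, there is an arc $z(s)$, analytic at $s=0$, with $z(0)=z$ and with $z(s)$ in the set for small $s>0$.
- *Puiseux expansion.* A bounded semialgebraic function of $\rho>0$ is, for small $\rho$, a convergent power series in $\rho^{1/N}$ for some integer $N\ge1$.
- *Rellich's theorem* [16]. A real symmetric matrix depending analytically on one real variable has locally analytic eigenvalues and orthonormal eigenvectors.

The letter $\beta$ stands for a positive constant whose value may change from line to line.

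## 2 Lower bounds

We begin with a standard property of singular values.

**Lemma 1** *Let $M$ be a linear map of rank $r$ between Euclidean spaces.*

*(a) We have $\sigma_{r+1}(M+\Delta)\le\|\Delta\|$. If $\theta>0$ is small enough and $\|\Delta\|\le\theta$, then exactly $r$ singular values of $M+\Delta$ exceed $\theta$, so that $\nu_\theta(M+\Delta)=\sigma_{r+1}(M+\Delta)$.*

*(b) Let $M^*u=0$ and $Mv=0$. Then, for all small $\Delta$,*

$$|\langle u,\Delta v\rangle|\le\beta\big(\sigma_{r+1}(M+\Delta)+\|\Delta\|^2\big).$$

**Proof.** Part (a) follows from Weyl's inequality $|\sigma_l(M+\Delta)-\sigma_l(M)|\le\|\Delta\|$.

For (b), let $M_1$ be the singular value decomposition of $M+\Delta$ truncated at rank $r$. For small $\Delta$ we have $\|M_1-M\|\le2\|\Delta\|$ and $\|M_1^\dagger\|\le\beta$. Since $M_1=M_1M_1^\dagger M_1$,

$$\langle u,\Delta v\rangle=\langle u,(M+\Delta-M_1)v\rangle+\langle u,(M_1-M)M_1^\dagger(M_1-M)v\rangle.$$

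The first term is bounded by $\beta\sigma_{r+1}(M+\Delta)$ and the second by $\beta\|\Delta\|^2$. □

**Theorem 1** *Let $R>0$. There are a neighborhood $\mathcal N_x$ of $x^*$ and $\gamma>0$ such that, for $x\in\mathcal N_x$, $\|Z\|\le R$ and $P\in\mathbf S^p$,*

$$\begin{aligned}e(x,Z)&\le\gamma D(x,Z),\\ \|(I-P)Z\|&\le\gamma\big(D(x,Z)+\|P-P_*\|\big),\\ \psi(x,P)&\le\gamma\big(\|x-x^*\|+\|P-P_*\|\big).\end{aligned}$$

**Proof.** Let $\hat Z$ be the projection of $Z$ onto $\Lambda$. We have $e(x,Z)\le e(x^*,Z)+\beta\|x-x^*\|$, and $e(x^*,\cdot)$ is globally Lipschitz and vanishes at $\hat Z$. This gives the first inequality. The second follows from

$$(I-P)Z=(P_*-P)Z+(I-P_*)(Z-\hat Z).$$

The third follows from Lemma 1(a), because

$$\|X(x)-X_*\|+\|\mathcal K(x,P)-\mathcal K(x^*,P_*)\|\le\beta\big(\|x-x^*\|+\|P-P_*\|\big).\tag{5}$$

□

## 3 Error bound for the dual variable

Relative to the range of $P_*$, the matrix $Z^\circ$ is a Slater point of the system defining $\Lambda$. Robinson's argument [17] therefore gives a linear bound with no further assumption.

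**Theorem 2** *Let $R>0$. There are a neighborhood $\mathcal N_x$ of $x^*$ and $\gamma>0$ such that, for $x\in\mathcal N_x$, $\|Z\|\le R$ and $P\in\mathbf S^p$,*

$$\operatorname{dist}(Z,\Lambda)\le\gamma\big(\|\nabla_xL(x,Z)\|+\|Z_-\|+\|(I-P)Z\|+\|x-x^*\|+\|P-P_*\|\big).$$

**Proof.** Let $Y$ be the projection of $Z$ onto the affine set

$$\{Y\in\mathbf S^p\mid\nabla_xL(x^*,Y)=0,\ (I-P_*)Y=0\},$$

which contains $Z^\circ$. Put $\delta=\|Y-Z\|+\|Z_-\|$. Since the equations are linear,

$$\delta\le\beta\big(\|\nabla_xL(x^*,Z)\|+\|(I-P_*)Z\|+\|Z_-\|\big).\tag{6}$$

We have $Y=P_*YP_*\succeq-\delta P_*$, and $Z^\circ\succeq cP_*$ for some $c>0$. Hence $Y'=(cY+\delta Z^\circ)/(c+\delta)$ is positive semidefinite and lies in the affine set. As $X_*P_*=0$, it belongs to $\Lambda$. Moreover,

$$\|Y'-Z\|\le\|Y-Z\|+(\delta/c)\|Z^\circ-Z\|\le\beta\delta.$$

Replacing $x^*$ and $P_*$ by $x$ and $P$ changes the right side of (6) by at most $\beta(\|x-x^*\|+\|P-P_*\|)$. □

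## 4 Local error bounds for the primal variable

We first prove a rough bound, which will be used to identify ranks. It is close in spirit to [3, 5], and its proof is the usual curve selection argument for inequalities of Łojasiewicz type.

**Lemma 2** *Assume (4) and let $R>0$. There are a neighborhood $\mathcal N_x$ of $x^*$ and $\gamma>0$ such that, for $x\in\mathcal N_x$ and $\|Z\|\le R$,*

$$\|x-x^*\|\le\gamma\Big(\|\nabla_xL(x,Z)\|+\big(\|X(x)Z\|+\|X(x)_-\|\big)^{1/2}\Big).$$

**Proof.** Write $t=\|x-x^*\|$. If the assertion fails, there is a sequence of pairs with $\|Z\|\le R$ and $0<t\to0$ along which

$$\|\nabla_xL(x,Z)\|=o(t),\qquad\|X(x)Z\|+\|X(x)_-\|=o(t^2).\tag{7}$$

Both (4) and (7) are preserved when $f$ and $X$ are replaced by their second order Taylor polynomials at $x^*$. We may therefore assume that the data are polynomials. Apply curve selection to the set of $(x,Z,\varepsilon)$ satisfying

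$$t>0,\quad\|Z\|\le R,\quad\|\nabla_xL(x,Z)\|\le\varepsilon t,\quad\|X(x)Z\|+\|X(x)_-\|\le\varepsilon t^2,$$

at a point of its closure with $x=x^*$ and $\varepsilon=0$. This gives an analytic arc $(x(s),Z(s))$ with $x(0)=x^*$, along which (7) holds as $s\downarrow0$.

By Rellich's theorem, $X(x(s))=U\operatorname{diag}(\xi_i)U^T$ with analytic $\xi_i$ and analytic orthogonal $U=(u_1,\dots,u_p)$. With primes denoting derivatives in $s$,

$$\frac{d}{ds}f(x(s))=\nabla_xL^Tx'+\sum_i\xi_i'\,u_i^TZu_i+\operatorname{tr}\big(U'U^T(XZ-ZX)\big).$$

Analyticity gives $s\|x'\|\le\beta t$ and $s|\xi_i'|\le\beta|\xi_i|$ for small $s>0$. Also $|\xi_iu_i^TZu_i|\le\|XZ\|$ and $\|ZX\|=\|XZ\|$. Since $f(x(s))-f(x^*)$ is analytic and vanishes at $0$, we obtain

$$|f(x(s))-f(x^*)|\le2s\Big|\frac d{ds}f(x(s))\Big|\le\beta\big(t\|\nabla_xL\|+\|XZ\|\big)=o(t^2).\tag{8}$$

Let $h=\lim_{s\downarrow0}(x(s)-x^*)/t$ and $B=\mathcal A(x^*)h$. By (7) and (8), $h$ is a unit vector in $C(x^*)$. Take any $Y\in\Lambda$, and put $\Delta=X(x)-X_*$ and $Q=I-X_*^\dagger\Delta$. Using $YX(x)=Y\Delta$, we find

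$$\langle Q^TX(x)Q,Y\rangle=\langle X(x),Y\rangle-\operatorname{tr}(Y\Delta X_*^\dagger\Delta)+O(t^3).$$

The left side is at least $-\beta\|X(x)_-\|$. Hence $\langle X(x),Y\rangle\ge t^2\operatorname{tr}(YBX_*^\dagger B)+o(t^2)$. Expanding $L(\cdot,Y)$ at $x^*$ now gives

$$f(x)-f(x^*)=\langle X(x),Y\rangle+\tfrac12t^2h^T\nabla_x^2L(x^*,Y)h+o(t^2)\ge\tfrac12t^2q_Y(h)+o(t^2).$$

By (8), $q_Y(h)\le0$ for every $Y\in\Lambda$, contrary to (4). □

A KKT residual tests one multiplier, and $q_Y(h)$ may vanish for that multiplier. The quantity $\psi$ tests all multipliers at once, which removes the square root.

**Theorem 3** *Assume (4) and let $c>0$. There are a neighborhood $\mathcal N_x$ of $x^*$ and $\gamma>0$ such that*

$$\|x-x^*\|\le\gamma\,\psi(x,P)$$

*whenever $x\in\mathcal N_x$ and $\|P-P_*\|\le c\|x-x^*\|$.*

**Proof.** Otherwise there is a sequence of pairs $(x,P)$ with $0<t=\|x-x^*\|\to0$, $\|P-P_*\|\le ct$, $\psi(x,P)=o(t)$ and $(x-x^*)/t\to h$. Put $B=\mathcal A(x^*)h$.

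Lemma 1(b), applied to $X_*$ with $u,v\in\ker X_*$, gives $P_0BP_0=0$. Consequently $\nabla f(x^*)^Th=\langle B,Z^\circ\rangle=0$, and $h$ is a unit vector in $C(x^*)$.

Let $F=X_*^\dagger B(I+P_0)$. The symmetric part of $X_*F=(I-P_0)B(I+P_0)$ is $B-P_0BP_0=B$. Thus $u=(h,F,0)$ satisfies

$$\langle u,\mathcal K(x^*,P_*)(Y,\omega)\rangle=\omega\nabla f(x^*)^Th-\langle B,Y\rangle+\langle X_*F,Y\rangle=0$$

for all $(Y,\omega)\in\mathbf S^p\times\mathbf R$.

Now fix $Y\in\Lambda$. The vector $v=(Y,1)$ lies in the kernel of $\mathcal K(x^*,P_*)$. By Lemma 1(b) and (5),

$$\langle u,\mathcal K(x,P)v\rangle=o(t).$$

On the other hand, $X(x)Y=tBY+o(t)$ and $YP_0=Y$, so

$$\langle u,\mathcal K(x,P)v\rangle=h^T\nabla_xL(x,Y)+\operatorname{tr}(F^TX(x)Y)=t\,q_Y(h)+o(t).$$

Hence $q_Y(h)=0$ for every $Y\in\Lambda$, contrary to (4). □

## 5 Error bound for the minimal face

It remains to compute a matrix $P$ with $\|P-P_*\|=O(\|x-x^*\|)$. We treat this question for a general homogeneous system.

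Let $\mathcal B_0:\mathbf R^m\to\mathbf S^k$ be any linear map, and put

$$\mathcal L=\operatorname{range}\mathcal B_0,\qquad\mathcal M=\ker\mathcal B_0^*=\mathcal L^\perp.$$

Let $V\subset\mathbf R^k$ be the sum of the ranges of the positive semidefinite matrices in $\mathcal M$, and let $\Pi_V$ be the orthogonal projector onto $V$. We wish to approximate $\Pi_V$ when only a nearby map $\mathcal B$ is known.

For a symmetric set $J$ of index pairs, let $\pi_J$ be the projection of $\mathbf S^k$ that sets the entries outside $J$ to zero. For $Q\in\mathbf R^{k\times k}$ define the linear map

$$M_J(\mathcal B,Q):\ y\mapsto\pi_J\big(Q^T(\mathcal By)Q\big).$$

**Procedure F.** The input is a linear map $\mathcal B:\mathbf R^m\to\mathbf S^k$ and a number $\rho\in(0,1)$. Put $\theta=|\log\rho|^{-1/2}$.

1. Find the unique minimizer $\hat W\succ0$ of
$$\tfrac12\|W\|^2+\tfrac1{2\rho^2}\|\mathcal B^*W\|^2-\log\det W.\tag{9}$$
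Write $\hat W=\hat U\operatorname{diag}(\hat\xi_i)\hat U^T$ with $\hat U$ orthogonal and $\hat\xi_1\ge\dots\ge\hat\xi_k$. Set $\hat w_i=\log\hat\xi_i/\log\rho$.

2. Let $\mathcal J$ be the family of the sets
$$\{(i,j)\mid\hat w_i+\hat w_j\le\hat w_{i'}+\hat w_{j'}+\theta\},\qquad1\le i'\le j'\le k.$$
For $J\in\mathcal J$, let $\hat r_J$ be the number of singular values of $M_J(\mathcal B,\hat U)$ that exceed $\theta$.

3. Among the matrices $\Gamma\in\mathbf R^{k\times k}$ such that $\|\Gamma\|\le\theta$, and $\Gamma_{ij}=0$ unless $\hat w_i>\hat w_j+\theta$, find a minimizer $\hat\Gamma$ of
$$\Phi(\Gamma)=\sum_{J\in\mathcal J}\ \sum_{l>\hat r_J}\sigma_l\big(M_J(\mathcal B,\hat U(I+\Gamma))\big)^2.$$

4. Return the orthogonal projector $\Pi$ onto the span of those columns $j$ of $\hat U(I+\hat\Gamma)$ for which $\hat w_j\le\theta$.

We first study Step 1 for the exact data. Let $W=W(\rho)$ be the minimizer of (9) for $\mathcal B=\mathcal B_0$. Its optimality condition, and the inner product of that condition with $W$, are

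$$W^{-1}=W+\rho^{-2}\mathcal B_0\mathcal B_0^*W,\qquad\|W\|^2+\rho^{-2}\|\mathcal B_0^*W\|^2=k.\tag{10}$$

In particular,

$$\|W\|\le\beta,\qquad\|\mathcal B_0^*W\|\le\beta\rho,\qquad\|W^{-1}\|\le\beta/\rho.\tag{11}$$

**Lemma 3** *There are an integer $N\ge1$, numbers $0\le w_1\le\dots\le w_k\le1$, and an orthonormal basis of $\mathbf R^k$ in which the following hold as $\rho\downarrow0$.*

*(a) $W=U\operatorname{diag}(\xi_i)U^T$, where $U=I+O(\rho^{1/N})$ is orthogonal, $\xi_1\ge\dots\ge\xi_k$, and each $\xi_i/\rho^{w_i}$ has a positive limit.*

*(b) $V$ is spanned by the basis vectors with $w_i=0$.*

*(c) With $T=\operatorname{diag}(\rho^{w_i/2})$, the matrix $T^{-1}WT^{-1}$ and its inverse are bounded.*

**Proof.** By (10), $W(\rho)$ is bounded and semialgebraic, so it is analytic in $\rho^{1/N}$ for some $N$. Rellich's theorem gives eigenvalues and eigenvectors that are analytic in $\rho^{1/N}$. Order them by their values for small $\rho>0$, and take the columns of $U(0)$ as the basis. This proves (a), and (11) shows that $0\le w_i\le1$.

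By (11), the limit $W(0)$ is a positive semidefinite element of $\mathcal M$. Its range is spanned by the basis vectors with $w_i=0$. Conversely, let $Y\in\mathcal M$ with $Y\succeq0$, and let $u_i$ be the columns of $U$. By (10),

$$\sum_iu_i^TYu_i/\xi_i=\langle Y,W^{-1}\rangle=\langle Y,W\rangle\le\beta.$$

Thus $Y_{ii}=0$ whenever $w_i>0$, which proves (b).

For (c), let a dot denote $\rho\,d/d\rho$. Differentiate the first equation of (10) and take the inner product with $\dot W$. This gives

$$\begin{aligned}\|W^{-1/2}\dot WW^{-1/2}\|^2&=-\|\dot W\|^2+\rho^{-2}\big(2\langle\mathcal B_0^*W,\mathcal B_0^*\dot W\rangle-\|\mathcal B_0^*\dot W\|^2\big)\\&\le\rho^{-2}\|\mathcal B_0^*W\|^2\le k.\end{aligned}$$

Put $\Omega=U^T\dot U$. For $i\ne j$, the $(i,j)$ entry of $U^T\dot WU$ is $(\xi_j-\xi_i)\Omega_{ij}$. Hence

$$|\xi_j-\xi_i|\,|\Omega_{ij}|\le(k\xi_i\xi_j)^{1/2}.$$

Analyticity also gives $\Omega=O(\rho^{1/N})$. With $d_{ij}=|w_i-w_j|/2$, it follows that

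$$\Omega_{ij}=O\big(\rho^{\max\{d_{ij},1/N\}}\big).$$

We claim that $U_{ij}=O(\rho^{\min\{d_{ij},l/N\}})$ for all $i,j$ and $l=0,1,\dots$. This is clear for $l=0$. Suppose it holds for $l$. Then $\dot U=U\Omega$ and the triangle inequality for the $d_{ij}$ give

$$\dot U_{ij}=O\big(\rho^{\min\{d_{ij},(l+1)/N\}}\big).$$

If $d_{ij}>0$, then $U_{ij}(0)=0$, and integration with respect to $d\rho/\rho$ gives the claim for $l+1$. If $d_{ij}=0$, there is nothing to prove.

Taking $l=N$, we obtain $U_{ij}=O(\rho^{d_{ij}})$. Therefore $T^{-1}UT$ and its inverse $T^{-1}U^TT$ are bounded. Part (c) follows from

$$T^{-1}WT^{-1}=(T^{-1}UT)\operatorname{diag}(\xi_i/\rho^{w_i})(T^{-1}UT)^T.$$

□

We use this basis for the rest of the section. Call $w_i+w_j$ the *degree* of the entry $(i,j)$ of a symmetric matrix. For each degree $a$, write $\pi_a$ and $M_a$ for $\pi_J$ and $M_J$ with $J=\{(i,j)\mid w_i+w_j\le a\}$. Put

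$$r_a=\operatorname{rank}M_a(\mathcal B_0,I),\qquad\mathcal G=\{\Gamma\in\mathbf R^{k\times k}\mid\Gamma_{ij}=0\text{ unless }w_i>w_j\}.$$

If indices with equal $w_i$ are grouped into blocks, $\mathcal G$ consists of the strictly block lower triangular matrices. The next lemma is the key step. It says that the chain of subspaces spanned by the leading blocks cannot be moved, even to first order, without increasing one of the ranks $r_a$.

**Lemma 4** *For all sufficiently small $\Gamma\in\mathcal G$,*

$$\|\Gamma\|\le\beta\sum_a\sigma_{r_a+1}\big(M_a(\mathcal B_0,I+\Gamma)\big).$$

**Proof.** Otherwise there are nonzero $\Gamma_l\to0$ in $\mathcal G$ for which the sum is $o(\|\Gamma_l\|)$ and $\Gamma_l/\|\Gamma_l\|\to\Gamma\ne0$.

If $H=\mathcal B_0y$ and $\pi_aH=0$, then $y$ lies in the kernel of $M_a(\mathcal B_0,I)$. If $Y\in\mathcal M$ and $\pi_aY=Y$, then $Y$ lies in the kernel of its adjoint. Lemma 1(b) gives $\langle Y,\Gamma^TH+H\Gamma\rangle=0$ in the limit. Thus, for every degree $a$,

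$$\operatorname{tr}(H\Gamma Y)=0\quad\text{if }H\in\mathcal L,\ Y\in\mathcal M,\ \pi_aH=0,\ \pi_aY=Y.\tag{12}$$

We show that (12) forces $\Gamma=0$.

*(i) Leading parts.* For nonzero $H\in\mathcal L$, let $\bar H$ be its nonzero part of lowest degree. For nonzero $Y\in\mathcal M$, let $\bar Y$ be its nonzero part of highest degree. Let $\bar{\mathcal L}$ and $\bar{\mathcal M}$ be the spans of these parts.

The degree $a$ component of $\bar{\mathcal L}$ is isomorphic to the space of elements of $\mathcal L$ supported in degrees $\ge a$, modulo those supported in degrees $>a$. Summing over $a$ gives $\dim\bar{\mathcal L}=\dim\mathcal L$. Likewise $\dim\bar{\mathcal M}=\dim\mathcal M$.

If $\bar H$ and $\bar Y$ have different degrees, their supports are disjoint. If they have the same degree, then $\langle\bar H,\bar Y\rangle=\langle H,Y\rangle=0$. Hence $\bar{\mathcal M}=\bar{\mathcal L}^\perp$.

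Let $\delta>0$ be the largest value of $w_i-w_j$ with $\Gamma_{ij}\neq0$. Let $C\ne0$ be obtained from $\Gamma$ by keeping only the entries with $w_i-w_j=\delta$. We claim that

$$\operatorname{tr}(H'CY')=0\quad\text{for all }H'\in\bar{\mathcal L},\ Y'\in\bar{\mathcal M}.\tag{13}$$

It suffices to consider $H'=\bar H$ of degree $b$ and $Y'=\bar Y$ of degree $a$. If $b\ne a+\delta$, every term of the trace vanishes. If $b=a+\delta$, then (12) applies to $H$ and $Y$. A nonzero term $H_{li}\Gamma_{ij}Y_{jl}$ of $\operatorname{tr}(H\Gamma Y)$ requires

$$w_l+w_i\ge a+\delta,\qquad w_i-w_j\le\delta,\qquad w_j+w_l\le a,$$

and then all three are equalities. Therefore $\operatorname{tr}(\bar HC\bar Y)=\operatorname{tr}(H\Gamma Y)=0$, which proves (13).

*(ii) The limit of the path.* With $a$ and $b$ the degrees of $\bar Y$ and $\bar H$, we have

$$\rho^{-b/2}THT\to\bar H,\qquad\rho^{a/2}T^{-1}YT^{-1}\to\bar Y\qquad(\rho\downarrow0).$$

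The spaces $T\mathcal LT$ and $T^{-1}\mathcal MT^{-1}$ are orthogonal. Hence every limit of elements of $T\mathcal LT$ lies in $\bar{\mathcal M}^\perp=\bar{\mathcal L}$, and every limit of elements of $T^{-1}\mathcal MT^{-1}$ lies in $\bar{\mathcal M}$.

Let $W_{\mathcal L}$ be the orthogonal projection of $W$ onto $\mathcal L$. By (11), $\|W_{\mathcal L}\|\le\beta\rho$. Using Lemma 3(c) and $0\le w_i\le1$, choose a sequence $\rho\downarrow0$ along which

$$T^{-1}WT^{-1}\to G\succ0,\qquad TWT\to E_0,\qquad T^{-1}W_{\mathcal L}T^{-1}\to E_1.$$

The entries of $E_0$ vanish unless $w_i=w_j=0$, and those of $E_1$ vanish unless $w_i=w_j=1$. Since $C\in\mathcal G$, this gives $E_0C=0$ and $CE_1=0$.

By (10) we have $W^{-1}-W\in\mathcal L$, and clearly $W-W_{\mathcal L}\in\mathcal M$. Passing to the limit,

$$G^{-1}-E_0\in\bar{\mathcal L},\qquad G-E_1\in\bar{\mathcal M}.$$

*(iii) Positivity.* Put $K=CG+GC^T$. Taking $Y'=G-E_1$ in (13) shows that $K$ is orthogonal to $\bar{\mathcal L}$, so $K\in\bar{\mathcal M}$. Now take $H'=G^{-1}-E_0$ and $Y'=K$ in (13). We get

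$$0=2\operatorname{tr}(G^{-1}CK)=\langle G^{-1}C+C^TG^{-1},K\rangle=\|G^{-1/2}KG^{-1/2}\|^2.$$

Thus $K=0$, which means that $G^{-1/2}CG^{1/2}$ is skew-symmetric. This matrix is also nilpotent, because $C$ is strictly triangular. Hence it is zero, contradicting $C\neq0$. □

**Theorem 4** *For every linear map $\mathcal B_0:\mathbf R^m\to\mathbf S^k$ there are $\bar\rho>0$ and $\gamma>0$ with the following property. If $0<\rho\le\bar\rho$ and $\|\mathcal B-\mathcal B_0\|\le\rho^4$, then every output $\Pi$ of Procedure F satisfies*

$$\|\Pi-\Pi_V\|\le\gamma\|\mathcal B-\mathcal B_0\|.$$

*Moreover, $\Phi$ is then smooth and strongly convex on the feasible set of Step 3.*

**Proof.** Put $\varepsilon=\|\mathcal B-\mathcal B_0\|$ and let $\bar\rho$ be small. The procedure commutes with orthogonal changes of basis, so we may work in the basis of Lemma 3.

*(i) The discrete data are correct.* Function (9) is strongly convex with modulus one. Its gradient at $W$ is $\rho^{-2}(\mathcal B\mathcal B^*-\mathcal B_0\mathcal B_0^*)W$. Hence

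$$\|\hat W-W\|\le\beta\varepsilon\rho^{-2}\le\beta\rho^2.$$

Since $\xi_i\ge\rho/\beta$, Weyl's inequality gives $\hat\xi_i/\xi_i=1+O(\rho)$, and therefore $\hat w_i=w_i+O(\theta^2)$. It follows that:

- $\mathcal J$ consists of the sets $\{(i,j)\mid w_i+w_j\le a\}$, one for each degree $a$;
- the feasible set of Step 3 is $\{\Gamma\in\mathcal G\mid\|\Gamma\|\le\theta\}$;
- Step 4 selects the columns with $w_j=0$.

The $(i,j)$ entry of $\hat U^T(\hat W-W)U$ is $(\hat\xi_i-\xi_j)(\hat U^TU)_{ij}$. If $w_i\ne w_j$, then $|\hat\xi_i-\xi_j|\ge\rho/\beta$, so $(\hat U^TU)_{ij}=O(\rho)$. By Lemma 3(a), the off-diagonal blocks of $\hat U$ are $O(\rho^{1/N})$. Polar decomposition of its diagonal blocks gives a block diagonal orthogonal matrix $Q_0$ with $\hat UQ_0=I+O(\rho^{1/N})$.

Replacing $(\hat U,\Gamma)$ by $(\hat UQ_0,Q_0^T\Gamma Q_0)$ changes neither the singular values in Steps 2 and 3 nor the output. We may therefore assume that

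$$\hat U=I+O(\rho^{1/N}).$$

Since $\rho^{1/N}=o(\theta)$, Lemma 1(a) shows that the ranks found in Step 2 are the $r_a$.

*(ii) The minimum of $\Phi$ is small.* Every $Q$ near $I$ has a block LU factorization $Q=(I+\Gamma)S$, where $\Gamma\in\mathcal G$, $S$ is block upper triangular, and

$$\|\Gamma\|+\|S-I\|\le\beta\|Q-I\|.$$

For block upper triangular $S$ we have $\pi_a(S^THS)=\pi_a(S^T(\pi_aH)S)$. If $S$ is near $I$, then $M_a(\mathcal B_0,QS)$ is therefore the composition of $M_a(\mathcal B_0,Q)$ with a map of the range of $\pi_a$ that is near the identity. Consequently, for every $Q$ and $l$,

$$\tfrac12\sigma_l\big(M_a(\mathcal B_0,Q)\big)\le\sigma_l\big(M_a(\mathcal B_0,QS)\big)\le2\sigma_l\big(M_a(\mathcal B_0,Q)\big).\tag{14}$$

Factor $\hat U^T=(I+\Gamma_0)S_0$. Then $\|\Gamma_0\|\le\beta\rho^{1/N}\le\theta$ and $\hat U(I+\Gamma_0)=S_0^{-1}$. By (14), the map $M_a(\mathcal B_0,\hat U(I+\Gamma_0))$ has rank $r_a$. Replacing $\mathcal B_0$ by $\mathcal B$ and using Lemma 1(a), we obtain

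$$\Phi(\hat\Gamma)\le\Phi(\Gamma_0)\le\beta\varepsilon^2.$$

*(iii) The output is accurate.* Factor $\hat U(I+\hat\Gamma)=(I+\Gamma_1)S_1$. Both $\Gamma_1$ and $S_1-I$ are $O(\theta)$. By Lemma 4, (14) and Weyl's inequality,

$$\|\Gamma_1\|\le\beta\sum_a\sigma_{r_a+1}\big(M_a(\mathcal B_0,\hat U(I+\hat\Gamma))\big)\le\beta\big(\Phi(\hat\Gamma)^{1/2}+\varepsilon\big)\le\beta\varepsilon.$$

By Lemma 3(b), the subspace chosen in Step 4 is $(I+\Gamma_1)S_1V=(I+\Gamma_1)V$. Hence $\|\Pi-\Pi_V\|\le\beta\varepsilon$.

*(iv) Convexity.* With the sets and ranks fixed as above, regard $\Phi$ as a function of $(\mathcal B,\hat U,\Gamma)$ near $(\mathcal B_0,I,0)$. Each inner sum is the sum of a group of eigenvalues of $M_a^*M_a$ that is separated from the others, so $\Phi$ is smooth. For $(\mathcal B,\hat U)=(\mathcal B_0,I)$ we have $\Phi(0)=0$, and Lemma 4 gives $\Phi(\Gamma)\ge\|\Gamma\|^2/\beta$ for small $\Gamma\in\mathcal G$. The Hessian on $\mathcal G$ is thus positive definite at $(\mathcal B_0,I,0)$, and it remains so nearby. □

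**Remark.** The parameter $\rho$ only has to be small and satisfy $\rho^4\ge\|\mathcal B-\mathcal B_0\|$. The error is proportional to the actual perturbation, which may be much smaller than $\rho^4$. This is why the rough bound of Lemma 2 will be enough. □

## 6 Matching bounds for the primal-dual pair

We now combine the preceding results. Define $\mathcal B(x):\mathbf R\times\mathbf R^n\to\mathbf S^{p+1}$ by

$$\mathcal B(x)(y_0,y)=\begin{pmatrix}y_0X(x)+\mathcal A(x)y&0\\0&-\nabla f(x)^Ty\end{pmatrix}.$$

Given $(x,Z)$ with $e(x,Z)>0$, put

$$\rho=\min\{e(x,Z)^{1/9},\,1/2\}.$$

Apply Procedure F to $\mathcal B(x)$ and $\rho$, and let $P$ be the leading $p\times p$ block of its output. Define

$$\begin{aligned}\eta_0(x,Z)&=\nu_\rho(X(x))+\nu_\rho(\mathcal K(x,P)),\\ \eta(x,Z)&=e(x,Z)+\eta_0(x,Z)+\|(I-P)Z\|.\end{aligned}\tag{15}$$

If $e(x,Z)=0$, set $\eta_0(x,Z)=\eta(x,Z)=0$. The results below hold for every choice of eigenvectors and minimizers in the procedure.

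**Theorem 5** *Let $f$ and $X$ be of class $C^2$, and let the second order sufficient condition (4) hold at the KKT point $x^*$. For every $R>0$ there are a neighborhood $\mathcal N_x$ of $x^*$ and constants $\gamma>0$ and $\bar e>0$ such that*

$$\gamma^{-1}\eta(x,Z)\le\|x-x^*\|+\operatorname{dist}(Z,\Lambda)\le\gamma\,\eta(x,Z)\tag{16}$$

*for all $x\in\mathcal N_x$ and $Z\in\mathbf S^p$ with $\|Z\|\le R$. If in addition $e(x,Z)\le\bar e$, then*

$$\gamma^{-1}\eta_0(x,Z)\le\|x-x^*\|\le\gamma\,\eta_0(x,Z).\tag{17}$$

*If MFCQ holds at $x^*$, then $\mathcal N_x$ and $\gamma$ can be chosen so that (16) holds for all $Z\in\mathbf S^p$.*

**Proof.** We first identify the subspace $V$ for $\mathcal B_0=\mathcal B(x^*)$. A positive semidefinite matrix with diagonal blocks $Y\in\mathbf S^p$ and $\omega\in\mathbf R$ belongs to $\ker\mathcal B_0^*$ exactly when

$$\langle X_*,Y\rangle=0,\qquad\mathcal A^*(x^*)Y=\omega\nabla f(x^*).$$

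In that case $(Y+Z^\circ)/(1+\omega)\in\Lambda$, so $(I-P_*)Y=0$. By semidefiniteness, the range of the whole matrix lies in that of $\operatorname{diag}(P_*,1)$. The matrix $\operatorname{diag}(Z^\circ,1)$ attains this range. Hence $\Pi_V=\operatorname{diag}(P_*,1)$.

Let $\mathcal N_x$ be a bounded neighborhood on which Theorems 1 and 2 and Lemma 2 apply. Write $t=\|x-x^*\|$ and $e=e(x,Z)$, and let $\bar e$ be small.

If $e=0$, Lemma 2 gives $x=x^*$. Then $Z\in\Lambda$, and (16) and (17) are trivial.

Suppose that $0<e\le\bar e$. Lemma 2 gives $t\le\beta e^{1/2}=\beta\rho^{9/2}$, so

$$\|\mathcal B(x)-\mathcal B(x^*)\|\le\beta t\le\rho^4.$$

Theorem 4 then yields a constant $c$, independent of $(x,Z)$, such that

$$\|P-P_*\|\le ct.\tag{18}$$

By (18), the left side of (5) is at most $\beta t\le\rho$. Lemma 1(a) therefore shows that $\eta_0(x,Z)=\psi(x,P)$. After decreasing $\bar e$, the point $x$ lies in the neighborhood given by Theorem 3 for this $c$. Now (17) follows from Theorems 1 and 3.

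The lower bound in (16) follows from Theorem 1 and (18). For the upper bound, Theorem 2, (18) and (17) give

$$D(x,Z)\le\beta\big(e+\|(I-P)Z\|+t\big)\le\beta\,\eta(x,Z).$$

Suppose that $e>\bar e$. Then $\eta\ge\bar e$, and $D\ge\bar e/\beta$ by Theorem 1. Both $\eta$ and $D$ are bounded above, since $x$, $Z$ and $P$ are bounded. Thus (16) holds after increasing $\gamma$.

Finally assume MFCQ. We claim that there are $R_0$ and $\beta$ such that

$$e(x,Z)\ge\|Z\|/\beta\quad\text{for }x\text{ near }x^*\text{ and }\|Z\|\ge R_0.$$

Otherwise a limit $Y$ of matrices $Z/\|Z\|$ would satisfy $Y\succeq0$, $\|Y\|=1$, $X_*Y=0$ and $\mathcal A^*(x^*)Y=0$. Such a $Y$ is orthogonal to every $X_*+\mathcal A(x^*)h$, which contradicts MFCQ.

In particular $\Lambda$ is bounded. For $\|Z\|\ge2R_0$, both $\eta$ and $D$ therefore lie between positive multiples of $\|Z\|$. The remaining $Z$ are covered by the first part with $R=2R_0$. □

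Under strict complementarity, Procedure F can be omitted.

**Corollary 1** *Assume (4) and strict complementarity.*

*(a) Theorem 5 remains true if $P$ in (15) is the spectral projector of $X(x)$ for the eigenvalues of modulus at most $\rho$.*

*(b) For every $R>0$ there are a neighborhood $\mathcal N_x$ of $x^*$ and $\gamma>0$ such that, for $x\in\mathcal N_x$ and $\|Z\|\le R$,*

$$\gamma^{-1}e(x,Z)\le D(x,Z)\le\gamma\Big(\|\nabla_xL(x,Z)\|+\|Z_-\|+\big(\|X(x)Z\|+\|X(x)_-\|\big)^{1/2}\Big).$$

**Proof.** Here $P_*=P_0$. For small $e>0$ we have $\|X(x)-X_*\|\le\rho$, so the eigenvalues selected in (a) are those issuing from the zero eigenvalue of $X_*$. Their spectral projector is a smooth function of $X(x)$, and hence satisfies (18). The proof of Theorem 5 uses only (18) and the boundedness of $P$.

For (b), apply Theorem 2 with $P=P_0$, and note that

$$\|(I-P_0)Z\|=\|X_*^\dagger X_*Z\|\le\beta\big(\|X(x)Z\|+\|x-x^*\|\big).$$

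Lemma 2 gives the upper bound, and Theorem 1 gives the lower bound. □

If $X(x)\succeq0$ and $\|X(x)Z-\mu I\|\le M_c\mu^{1+\tau}$ with $\mu$ small, then $\|X(x)Z\|$ is of exact order $\mu$. Part (b) then gives (2) without the term $\mu^\tau$.

The computed face also gives a multiplier estimate that is as accurate as $x$.

**Corollary 2** *In the setting of Theorem 5, suppose that $\Lambda$ contains a matrix of norm at most $R$. Let $x\in\mathcal N_x$, $\|Z\|\le R$ and $0<e(x,Z)\le\bar e$, and let $P$ be as in (15). Then every minimizer $Z'$ of the convex function $Y\mapsto e(x,Y)+\|(I-P)Y\|$ over $\|Y\|\le R$ satisfies*

$$\operatorname{dist}(Z',\Lambda)\le\beta\|x-x^*\|.$$

**Proof.** By Theorem 1 and (18), the minimum is at most $\beta\|x-x^*\|$. Apply Theorem 2 to $Z'$. □

The following examples show why terms have to be added to $e$.

**Example 1.** Minimize $x_1$ subject to $\operatorname{diag}(x_1-x_2^2,\ x_1+2x_2^2)\succeq0$. At $x^*=0$,

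$$\Lambda=\{Y\succeq0\mid\operatorname{tr}Y=1\},\qquad C(x^*)=\{h\mid h_1=0\},\qquad q_Y(h)=(2Y_{11}-4Y_{22})h_2^2.$$

Thus (4), MFCQ and strict complementarity hold. For $\mu>0$ consider the two pairs

$$x=(2\mu,0),\ Z=\tfrac12I\qquad\text{and}\qquad x=\big(2\mu,\sqrt{\mu/2}\big),\ Z=\operatorname{diag}(\tfrac23,\tfrac13).$$

Both satisfy $\nabla_xL(x,Z)=0$, $X(x)Z=\mu I$, $X(x)\succ0$ and $Z\succ0$. For the first pair $D=2\mu$, while for the second $D\ge\sqrt{\mu/2}$. Hence both sides of Corollary 1(b) are sharp in order, and no function of $\nabla_xL$, $XZ$, $X_-$ and $Z_-$ can replace $\eta$ in (16). □

**Example 2.** This example is adapted from Sturm [19]. Let $d\ge1$, number coordinates from $0$ to $d$, and let $E_{ij}$ be the matrix units. Take $f(x)=x_0+\|x\|^2$ and

$$X(x)=x_0E_{00}+\sum_{i=1}^{d-1}x_i\Big(E_{ii}-\tfrac12(E_{0,i+1}+E_{i+1,0})\Big)+x_dE_{dd}.$$

At $x^*=0$, both (4) and MFCQ hold. The multipliers are the matrices $Y\succeq0$ with $Y_{00}=1$, $Y_{dd}=0$ and $Y_{ii}=Y_{0,i+1}$ for $1\le i<d$. Hence $\Lambda=\{E_{00}\}$.

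Let $z=(1,s,s^2,s^4,\dots,s^{2^{d-1}})^T$ with $s>0$ small. Then

$$e(0,zz^T)=s^{2^d},\qquad D(0,zz^T)\ge s.$$

By (17) we have $\eta_0=0$, so the term $\|(I-P)Z\|$ cannot be removed from (15). □

**Remark.** Condition (4) cannot simply be dropped for an estimate based on first order data. Take $X\equiv1$ and $Z=0$. The objectives $x^2$ and $x^4$ have the same derivative $g>0$ at points whose distances to the minimizer are $g/2$ and $(g/4)^{1/3}$, so no single estimate is two-sided for both. □

**Remark.** The constants in Theorems 4 and 5 depend on the problem. Because the threshold $\theta$ in Procedure F is logarithmic, $\bar\rho$ may be very small and the constant in (16) very large. We make no claim about the behavior of the procedure in finite precision. □
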